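# On Faster-than-root-$n$ Minimax Rates in a Regression Model for Between-subject Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional response models regress an attribute of a pair of subjects on the covariates of that pair. Liu et al. (2022) concluded that U-statistics-based generalized estimating equations (UGEE) are semiparametrically efficient for these models. We determine how far UGEE can be improved in one such model. The squared distance between two responses in an infinite-dimensional Hilbert space has conditional mean $\beta_0+\beta_1|X_1-X_2|^\alpha$, with $0<\alpha<2$ known. We assume a bounded slope, bounded fourth residual moments, and a covariate density on $[0,1]^d$ bounded above and away from zero. Suppose that the residual covariances are dominated by one unknown operator of bounded trace, as under homoscedasticity. For $\alpha\le d$, the efficiency bound for the slope is then zero, although UGEE has positive asymptotic variance at nondegenerate Gaussian laws with positive slope. For $\alpha<d$, the minimax rate is $n^{-3d/(4d+2\alpha)}$, which is $n^{-3/5}$ for ordinary distance in the plane. For $d=\alpha=1$, it is $1/(\sqrt n\log n)$, and we find the exact constant under a uniform design. An explicit reweighting of the pairs attains these rates, and the lower bounds cover all estimators based on the subject-level data. Without the domination condition, the minimax rate is $n^{-1/2}$.

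## 1 Introduction

For a regression model of within-subject attributes that restricts only the conditional mean, weighting each residual by its inverse variance is efficient (Tsiatis, 2006). Many outcomes, however, belong to a pair of subjects. Examples are microbiome Beta-diversity, genetic distance, and the distance between two activity curves. Functional response models (FRM) specify the conditional mean of such an outcome. They are fitted by UGEE, which apply inverse-variance weights to all pairs (Kowalski and Tu, 2008). Liu et al. (2022) concluded that, with a correct variance function, UGEE has the smallest asymptotic variance among regular and asymptotically linear (RAL) estimators.

One of the oldest pairwise models regresses the distance between responses on the distance between covariates. It underlies the test of Mantel (1967) and the analysis of isolation by distance (Rousset, 1997). In this paper we show that the slope of such a model can be estimated polynomially faster than $n^{-1/2}$, and we find the best possible rate. The setting is that of squared distances between Hilbert-valued responses whose conditional covariances have a common trace-class bound.

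Several lines of work are related. The closest is Vermeulen et al. (2023), who used the Hoeffding decomposition to derive a locally efficient alternative to the standard pairwise weights in probabilistic index models. Their theory concerns root-$n$ estimators. In dyadic data, faster rates are known to occur when the first-order projection vanishes or subject effects can be conditioned away (Menzel, 2021; Graham, 2017). In our nondegenerate Gaussian models, no fixed weighting that identifies the slope has a vanishing projection. The scale of a variogram has been estimated by quadratic contrasts from a single sample path (Istas and Lang, 1997; Azaïs et al., 2018), where measurement noise slows the Brownian rate to $n^{-1/4}$ (Gloter and Jacod, 2001). Our estimator also uses quadratic contrasts, but our subjects are independent.

Our lower bound uses the second-moment method for mixtures, familiar from signal detection and the estimation of quadratic functionals and matrix norms (Ingster and Suslina, 2003; Thépaut and Verzelen, 2021). The new difficulty is that every alternative must reproduce a continuum of mean distances exactly. To our knowledge, neither the rates below nor the construction that meets this constraint has appeared before.

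Section 2 introduces the model. Section 3 shows that the efficiency bound is zero, and Section 4 constructs a faster estimator. Section 5 gives the matching lower bounds, and Section 6 concludes. All proofs are in the Supplemental Material.

## 2 Distance Regression as a Functional Response Model

### 2.1 The Model

Let $\mathbb H$ be a separable, infinite-dimensional real Hilbert space. We observe i.i.d. $Z_i=(X_i,Y_i)\in[0,1]^d\times\mathbb H$, $1\le i\le n$. Fix $0<\alpha<2$ and consider the FRM
$$
E(f_{ij}\mid X_i,X_j)=\beta_0+\beta_1D_{ij}\quad(i\ne j),\qquad f_{ij}=\|Y_i-Y_j\|^2,\quad D_{ij}=|X_i-X_j|^\alpha. \tag{1}
$$
Write $\mu(x)=E(Y\mid X=x)$, $\varepsilon=Y-\mu(X)$ and $\Sigma(x)=\mathrm{Cov}(Y\mid X=x)$. The conditional mean in (1) equals $\operatorname{tr}\Sigma(x)+\operatorname{tr}\Sigma(x')+\|\mu(x)-\mu(x')\|^2$. Taking $x=x'$ shows that (1) is equivalent to
$$
\operatorname{tr}\Sigma(x)=\beta_0/2,\qquad \|\mu(x)-\mu(x')\|^2=\beta_1|x-x'|^\alpha. \tag{2}
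$$
If (1) is assumed only almost everywhere, then (2) holds for all $x,x'$ outside one null set. Indeed, (1) is a closed condition on two copies of $(X,\mu(X),\operatorname{tr}\Sigma(X))$, so it holds for any two points of their support.

**Definition.** Fix $b,\tau>0$ and $L\ge3$.

- $\mathcal P$ consists of the laws satisfying (1) with $\beta_1\le b$, $\beta_0\le2\tau$ and $E(\|\varepsilon\|^4\mid X)\le L\tau^2$, for which $X$ has a density $p$ with $1/L\le p\le L$.
- $\mathcal P_{\rm dom}\subset\mathcal P$ consists of the laws for which some operator $\Gamma$ with $\operatorname{tr}\Gamma\le\tau$ satisfies $\Sigma(x)\preceq\Gamma$ for all $x$.
- $\mathcal P_{\rm G}\subset\mathcal P_{\rm dom}$ consists of the laws for which $\varepsilon$ is Gaussian and independent of $X$.

The objects $\mu$, $\Gamma$ and $p$ are unknown. By (2), the FRM already makes the total dispersion constant in $x$. Membership in $\mathcal P_{\rm dom}$ follows, in particular, if the whole covariance is constant.

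Throughout, put $s=\alpha/d$, $k_*=n^{1/(2+s)}$, and
$$
r_n=\begin{cases}n^{-3d/(4d+2\alpha)},&\alpha<d,\\ 1/(\sqrt n\log n),&\alpha=d=1,\\ n^{-1/2},&d=1<\alpha.\end{cases}
$$
In all three cases,
$$
r_n^{-1}\asymp\sqrt n\sum_{j\le k_*}j^{-(1+s)/2},\qquad r_n\le Ck_*^{-3/2}. \tag{3}
$$
The positive constants $c,C$ never depend on $n$ or on the law in $\mathcal P$.

### 2.2 Examples

**Example 1: Turnover of Taxa.** Let $d=\alpha=1$, $\mathbb H=L^2[0,1]$ and $Y(u)=\sqrt{\beta_1}\,I(u\le X)+\varepsilon(u)$. Here $\varepsilon$ is any centered process independent of $X$ with a finite fourth moment. Taxon $u$ becomes more abundant once the gradient $X$ passes $u$, and (2) holds. In higher dimensions, let $u$ index half-spaces and apply Crofton's formula.

**Example 2: Other Dissimilarities.** A dissimilarity of negative type is a squared Hilbert distance between feature vectors (Schoenberg, 1938). The Aitchison and Manhattan distances are examples. Our upper bounds apply to them whenever the feature vectors satisfy the assumptions above.

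## 3 The Semiparametric Efficiency Bound

**Definition.** A *fixed-weight estimator* solves
$$
\sum_{i<j}\mathbf w(X_i,X_j)\,(f_{ij}-\beta_0-\beta_1D_{ij})=\mathbf 0,
$$
where $\mathbf w$ is a bounded, symmetric, $\mathbb R^2$-valued function and $E[\mathbf w(X_1,X_2)(1,D_{12})]$ is nonsingular.

Such an estimator is a smooth function of U-statistics whose kernels have uniformly bounded second moments on $\mathcal P$. It is therefore RAL relative to the whole class $\mathcal P$. UGEE with the true variance uses $\mathbf w=(1,D_{ij})^\top/\mathrm{Var}(f_{ij}\mid X_i,X_j)$.

**Theorem 1.** *Let $\alpha\le d$ and $P\in\mathcal P_{\rm dom}$.*

*(i) The infimum of the asymptotic variances at $P$ of fixed-weight estimators of $\beta_1$ is zero. Hence the semiparametric efficiency bound for $\beta_1$ at $P$, relative to $\mathcal P$, is zero.*

*(ii) If $P\in\mathcal P_{\rm G}$, $\beta_1>0$ and $\Sigma$ is injective, then every fixed-weight estimator of $\beta_1$ has positive asymptotic variance. This includes UGEE with the true variance.*

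Theorem 1 is a counterexample to the conclusion of Section 7 of Liu et al. (2022). That conclusion rests on their Theorem 8, which asserts that the influence function that is optimal for disjoint pairs remains optimal after Hájek projection. A zero bound does not tell us what accuracy is attainable, so we turn to rates.

## 4 An Estimator with a Faster Rate

Let $J=I-\mathbf 1\mathbf 1^\top/n$ and $B=-\frac12J(D_{ij})J$. This matrix is positive semidefinite. Let $\ell_1\ge\dots\ge\ell_{n-1}$ and $\mathbf u_1,\dots,\mathbf u_{n-1}$ be its eigenvalues and orthonormal eigenvectors on $\mathbf 1^\perp$. They give the principal coordinates of the covariates (Gower, 1966).

**Definition.** For $k\le(n-1)/2$, put
$$
A=\sum_{j=1}^k\ell_j^{-1/2}\big(\mathbf u_j\mathbf u_j^\top-\mathbf u_{n-j}\mathbf u_{n-j}^\top\big),\qquad 
\widetilde\beta^{(k)}=\frac{\sum_{i<j}A_{ij}f_{ij}}{\sum_{i<j}A_{ij}D_{ij}}.
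$$
Let $\widehat\beta^{(k)}$ be $\widetilde\beta^{(k)}$ truncated to $[0,b]$, and let it be zero if $\widetilde\beta^{(k)}$ is undefined.

The weights depend only on the covariates and sum to zero over pairs. Thus $\widetilde\beta^{(k)}$ is conditionally unbiased under every law satisfying (1).

**Theorem 2.** *With $k=\lfloor k_*\rfloor$, for all large $n$,*
$$
\sup_{P\in\mathcal P_{\rm dom}}E_P\big(\widehat\beta^{(k)}-\beta_1\big)^2\le Cr_n^2 .
$$

The gain has a geometric source. By (2), the mean responses along different principal coordinates are orthogonal in $\mathbb H$. Each coordinate gives an estimate of $\beta_1$, and noise of bounded trace cannot be large in many orthogonal directions. Adding coordinates helps until the second-order term of the U-statistic catches up, near $k=k_*$.

## 5 Minimax Lower Bounds

### 5.1 The Optimal Rate

An estimator with access to the $Y_i$ could try to learn the noise covariance and downweight noisy directions. It could also use U-statistics of higher order. The main theorem shows that no such method improves the rate.

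**Theorem 3.** *For all large $n$,*
$$
\inf_{\widehat\beta}\sup_{P\in\mathcal P_{\rm G}}E_P(\widehat\beta-\beta_1)^2\ge cr_n^2,
$$
*where the infimum is over all measurable functions of $Z_1,\dots,Z_n$. The bound holds even if $p$ is fixed and known. Hence $r_n$ is the minimax rate over both $\mathcal P_{\rm G}$ and $\mathcal P_{\rm dom}$.*

For $\alpha=1$, the rate is $n^{-3/5}$ when $d=2$ and $n^{-9/14}$ when $d=3$. The exponent tends to $3/4$ as $d\to\infty$.

The proof must multiply all squared distances between means by exactly $1+h$ without being detected. In each high-frequency band, we add the extra distance through a Gaussian random projection into a new block of noisy coordinates. This projection distorts distances, and we cancel the distortion exactly in the original coordinates. Both changes have mean zero to first order. Balancing their detectability gives $h\asymp k_*^{-3/2}$.

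### 5.2 The Exact Constant on a Line

**Theorem 4.** *Let $d=\alpha=1$, and restrict the classes to uniformly distributed $X$. Then*
$$
\lim_{n\to\infty}n(\log n)^2\inf_{\widehat\beta}\sup_{P\in\mathcal P_{\rm dom}}E_P(\widehat\beta-\beta_1)^2=36\pi^2b\tau .
$$
*The same limit holds for $\mathcal P_{\rm G}$. It is attained by $\widehat\beta^{(k)}$ with $k=\lfloor n^{1/3}/\log n\rfloor$.*

### 5.3 The Role of Domination

**Theorem 5.** *Over the whole class $\mathcal P$, the minimax mean squared error for $\beta_1$ is of order $1/n$. This order is attained by $\widehat\beta^{(1)}$.*

## 6 Discussion

Inverse-variance weighting of pairs can lose a power of $n$. For model (1) with dominated dispersion and $\alpha<d$, the best mean squared error is smaller than $1/n$ by a factor of order $n^{(d-\alpha)/(2d+\alpha)}$. Pairwise estimating equations still attain this optimum, provided that the weights use a growing number of principal coordinates.

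The results have limitations. They concern a correctly specified linear model with known $\alpha$. With a continuous covariate and $\beta_1>0$, that model requires infinite-dimensional responses, so it idealizes studies with many more features than subjects. The lower bounds are for unrestricted Hilbert-valued responses, and a particular feature map may permit faster estimation. We have not determined the minimax constant for $\alpha<d$.

## Supplemental Material

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. TV denotes total variation distance. We repeatedly use the following identity, valid for any bounded Hilbert-valued map $\psi$ and finite signed measures $\nu,\nu'$ of total mass zero:
$$
-\tfrac12\iint\|\psi(x)-\psi(x')\|^2\,d\nu(x)\,d\nu'(x')=\Big\langle\int\psi\,d\nu,\int\psi\,d\nu'\Big\rangle. \tag{4}
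$$

### S1. Decomposition of the Covariate Distance

Let $\Omega$ contain one member of each pair $\pm\omega$ in $\mathbb Z^d\setminus\{0\}$. Put $\boldsymbol\phi_\omega(x)=\sqrt2(\cos\pi\omega^\top x,\ \sin\pi\omega^\top x)$.

**Lemma 1.** *For $x,x'\in[0,1]^d$,*
$$
|x-x'|^\alpha=\|\psi_0(x)-\psi_0(x')\|^2+\sum_{\omega\in\Omega}c_\omega|\boldsymbol\phi_\omega(x)-\boldsymbol\phi_\omega(x')|^2. \tag{5}
$$
*Here $0\le c_\omega\le C|\omega|^{-d-\alpha}$, and $c_\omega\ge c|\omega|^{-d-\alpha}$ for $\omega\in2\mathbb Z^d$. Moreover, $\psi_0(x)=\sum_la_le_l(x)$, with nonzero $a_l\in\mathbb H$, $\sum_l\|a_l\|<\infty$ and real functions $|e_l|\le1$.*

*If $d=\alpha=1$, we may and do take $\psi_0(x)=x$, with $c_\omega=(\pi\omega)^{-2}$ for even $\omega$ and $c_\omega=0$ for odd $\omega$.*

*Proof.* Let $\chi$ be the self-convolution of a smooth nonnegative radial function, scaled so that $\chi(0)=1$ and $\chi$ is supported in the open unit ball. Its Fourier transform $\widehat\chi$ is radial, nonnegative, rapidly decreasing and positive at zero. By scaling,
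$$
\int_0^\infty\{1-\chi(z/v)\}v^{\alpha-1}dv
$$
is a finite positive multiple of $|z|^\alpha$. We split this integral at $v=1$.

For $v\le1$ and $z\in[-1,1]^d$, Fourier expansion with period 2 gives
$$
1-\chi(z/v)=2^{1-d}\sum_{\omega\in\Omega}v^d\,\widehat\chi(\pi v\omega)(1-\cos\pi\omega^\top z).
$$
Integrating gives the sum in (5), with $c_\omega$ proportional to $\int_0^1v^{d+\alpha-1}\widehat\chi(\pi v\omega)dv\asymp|\omega|^{-d-\alpha}$.

By Fourier inversion, the integral over $v>1$ at $z=x-x'$ is proportional to $\|\psi_0(x)-\psi_0(x')\|^2$. Here $\psi_0(x)$ is a multiple of the function $(\xi,v)\mapsto e^{\mathrm i\xi^\top x/v}-1$ in $L^2\{\widehat\chi(\xi)v^{\alpha-1}I(v>1)\,d\xi\,dv\}$, regarded as a real Hilbert space. Since $\alpha<2$, the function $|\xi/v|^{2j}$ is integrable for every integer $j\ge1$. Hence $\psi_0$ is $C^\infty$ on $\mathbb R^d$. Multiply it by a smooth cutoff equal to one on $[0,1]^d$, and expand in a Fourier series on a larger cube. The coefficients are absolutely summable, as required.

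The last assertion is the classical identity $|z|=z^2+\sum_{j\ge1}(1-\cos2\pi jz)/(\pi j)^2$ for $|z|\le1$. ∎

List the coordinates of $\boldsymbol\phi_\omega$, $\omega\in\Omega\cap2\mathbb Z^d$, in order of increasing $|\omega|$ as $\phi_1,\phi_2,\dots$. Under the uniform law, they are orthonormal and have mean zero. Let $\bar c_j$ be the smallest coefficient $c_\omega$ attached to $\phi_1,\dots,\phi_j$. Then $\bar c_j\ge cj^{-1-s}$. When $d=\alpha=1$, we have $\bar c_j=(2\pi\lceil j/2\rceil)^{-2}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quadratic form $-\frac12E[v(X_1)v(X_2)D_{12}]$ on mean-zero functions $v\in L^2(p)$.

**Lemma 2.** *Let $p_0=\inf p$. Then $\lambda_j\ge p_0\bar c_j$ for all $j$. For each fixed $\eta\in(0,1)$, with probability $1-o(n^{-2})$ uniformly in $p$,*
$$
\ell_j\ge(1-\eta)\,p_0\,n\,\bar c_j\qquad\text{for all }j\le k_*. \tag{6}
$$

*Proof.* By (4) and (5), the quadratic form dominates $\bar c_j\sum_{l\le j}\{E\,v(X)\phi_l(X)\}^2$. Hence $\lambda_j$ is at least $\bar c_j$ times the smallest eigenvalue of $\mathrm{Cov}(\phi_1(X),\dots,\phi_j(X))$. That eigenvalue is at least $p_0$, because every variance under $p$ is at least $p_0$ times the corresponding variance under the uniform law.

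The same argument for the empirical law bounds $\ell_j/n$ in terms of the empirical covariance matrix. Apply Hoeffding's inequality to each entry. The empirical and population matrices of order $\lfloor k_*\rfloor$ then differ by at most $\eta p_0$ in operator norm, except with probability at most $Ck_*^2\exp(-cn/k_*^2)$. This is $o(n^{-2})$, since $n/k_*^2=n^{s/(2+s)}$. ∎

### S2. Proof of Theorem 1

Let $a(x,x')$ be the second coordinate of $\{E[\mathbf w(X_1,X_2)(1,D_{12})]\}^{-1}\mathbf w(x,x')$. Then $Ea=0$ and $E(aD_{12})=1$. Put
$$
\bar a(x)=E\,a(x,X),\qquad \bar\mu(x)=E[a(x,X)\{\mu(x)-\mu(X)\}].
$$
By (2), the pair residual is
$$
\|\varepsilon_1-\varepsilon_2\|^2-\beta_0+2\langle\varepsilon_1-\varepsilon_2,\mu(X_1)-\mu(X_2)\rangle .
$$
The Hájek projection therefore gives the following influence function for the slope:
$$
2\bar a(X)\big(\|\varepsilon\|^2-\beta_0/2\big)+4\langle\varepsilon,\bar\mu(X)\rangle. \tag{7}
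$$

(i) Let $v_j$ be orthonormal mean-zero eigenfunctions for $\lambda_j$. They are bounded, because the kernel is bounded and $\lambda_j>0$. Put $\Lambda_k=\sum_{j\le k}\lambda_j^{1/2}$, and take $\mathbf w=(1,a)^\top$ with
$$
a(x,x')=-\frac1{2\Lambda_k}\sum_{j\le k}\lambda_j^{-1/2}v_j(x)v_j(x').
$$
Then $\bar a=0$ and $E(aD_{12})=1$. Also $\bar\mu(x)=\sum_{j\le k}v_j(x)y_j/(2\Lambda_k)$, where $y_j=\lambda_j^{-1/2}E[v_j(X)\mu(X)]$. By (2) and (4), the $y_j$ are orthogonal with squared norm $\beta_1$. The variance of (7) is thus at most
$$
\frac4{\Lambda_k^2}\sum_{j\le k}\langle y_j,\Gamma y_j\rangle\le\frac{4\beta_1\tau}{\Lambda_k^2}.
$$
By Lemma 2, $\Lambda_k\to\infty$ when $s\le1$.

(ii) The two terms of (7) are even and odd in $\varepsilon$, so they are uncorrelated. If the variance were zero, injectivity of $\Sigma$ would give $\bar\mu(X)=0$ almost surely. Symmetry of $a$ would then give
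$$
\beta_1=E\big[a(X_1,X_2)\|\mu(X_1)-\mu(X_2)\|^2\big]=2E\langle\mu(X),\bar\mu(X)\rangle=0,
$$
a contradiction.

Finally, $\mathrm{Var}(f_{12}\mid X_1,X_2)=8\operatorname{tr}\Sigma^2+8\|\Sigma^{1/2}\{\mu(X_1)-\mu(X_2)\}\|^2$ is bounded above and away from zero. Hence UGEE is a fixed-weight estimator. ∎

### S3. Upper Bounds in Theorems 2, 4 and 5

Condition on the covariates. We have $A\mathbf 1=0$ and $\operatorname{tr}A=0$. Put $y_i=\sum_jA_{ij}\mu(X_j)$. By (2) and (4),
$$
\operatorname{tr}(AB)\,\big(\widetilde\beta^{(k)}-\beta_1\big)=2\sum_i\langle\varepsilon_i,y_i\rangle+\sum_{i,j}A_{ij}\langle\varepsilon_i,\varepsilon_j\rangle. \tag{8}
$$
Both terms have mean zero. For the second, this follows because $E(\|\varepsilon_i\|^2\mid X_i)$ is constant and $\operatorname{tr}A=0$.

The Gram matrix of the $y_i$ is $\beta_1ABA$, and $\|ABA\|\le1$. On $\mathcal P_{\rm dom}$, the variance of the first term is therefore at most
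$$
4\operatorname{tr}\Big(\Gamma\sum_iy_i\otimes y_i\Big)\le4\beta_1\tau.
$$
The variance of the second term is
$$
\sum_iA_{ii}^2\,\mathrm{Var}(\|\varepsilon_i\|^2\mid X_i)+2\sum_{i\ne j}A_{ij}^2\operatorname{tr}\{\Sigma(X_i)\Sigma(X_j)\}\le L\tau^2\|A\|_F^2\le\frac{2L\tau^2k}{\ell_k}.
$$

Let $k\le k_*$ and suppose that (6) holds. Then $\ell_k\ge ck_*$. On the other hand, $\ell_{n-k}\le\operatorname{tr}B/(n-k)\le C$. Hence
$$
\operatorname{tr}(AB)=\sum_{j\le k}\ell_j^{-1/2}(\ell_j-\ell_{n-j})=\{1-o(1)\}\sum_{j\le k}\ell_j^{1/2}.
$$
The conditional root mean squared error is consequently at most
$$
\{1+o(1)\}\,\frac{2\sqrt{b\tau}+C(k^{2+s}/n)^{1/2}}{\{(1-\eta)p_0n\}^{1/2}\sum_{j\le k}\bar c_j^{1/2}}. \tag{9}
$$
Truncation cannot increase the error. The event on which (6) fails contributes $o(n^{-2})$ to the mean squared error.

Taking $k=\lfloor k_*\rfloor$ and using (3) proves Theorem 2.

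For Theorem 4, we have $p_0=1$, $k^3/n\to0$ and $\sum_{j\le k}\bar c_j^{1/2}\sim(\log n)/(3\pi)$. Letting $n\to\infty$ and then $\eta\to0$ in (9) gives the upper bound $36\pi^2b\tau$.

On $\mathcal P$, the first term of (8) has variance at most $4\tau\beta_1\operatorname{tr}(ABA)\le8k\tau\beta_1$. Taking $k=1$ gives the upper bound in Theorem 5. ∎

### S4. Hiding a Change of Scale in One Band

Let $\Psi$ be a fixed $n\times k$ matrix whose rows all have squared norm $w$. Put $K=\Psi\Psi^\top$, $\kappa=\|K\|$ and $q=\min(n,k)$. Let $m\ge1$ be an integer, and let $t>0$ and $h\ge0$ satisfy
$$
hw\le t/2,\qquad h(k+m)\le m/16,\qquad h^2q^2\le m. \tag{10}
$$
Set $\gamma=h/m$, $\sigma^2=t/k$ and $\varsigma^2=(t-hw)/m$.

Let $G$ be a standard Gaussian $k\times m$ matrix conditioned on $\gamma\|G\|^2\le1/2$. Let $O$ be an independent Haar orthogonal $k\times k$ matrix, and put
$$
R=\{(1+h)I-\gamma GG^\top\}^{1/2}.
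$$
For every realization and every $y\in\mathbb R^k$,
$$
|O^\top Ry|^2+|\sqrt\gamma\,G^\top y|^2=(1+h)|y|^2. \tag{11}
$$
Let $Q_h$ be the law of $(\Psi RO+\sigma\Xi_1,\ \sqrt\gamma\,\Psi G+\varsigma\Xi_2)$, where $\Xi_1$ and $\Xi_2$ are further independent standard Gaussian matrices.

**Lemma 3.** *Under (10), $\mathrm{TV}(Q_h,Q_0)\le C\Delta^{1/4}$, where $C$ is an absolute constant and*
$$
\Delta=\frac hm+\frac{h\sqrt m\,\|K-wI\|_F}{t}+\frac{h\kappa\sqrt q}{t}+\rho,\qquad \rho=\frac{h^2\kappa qk}{mt}=\frac{\kappa\gamma^2mq}{\sigma^2}.
$$

*Proof.* We may assume that $h>0$ and $\Delta\le1$.

*Step 1: reduction to $q$ dimensions.* Let $\Phi(z)=(1+h-z)^{1/2}$ for $z\le1/2$, and continue $\Phi$ along its tangent line for $z>1/2$. Both $\Phi$ and $\Phi'$ are 1-Lipschitz, and $\Phi(h)=1$.

By the singular value decomposition, $\Psi=HU^\top$, where $U$ is $k\times q$ with orthonormal columns and $S=H^\top H$ is diagonal. Then $\|S\|=\kappa$. Put $g=U^\top G$.

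The matrices $\Psi R$ and $[H\Phi(\gamma gg^\top),0]$, both of size $n\times k$, have the same Gram matrix of rows. Given $G$, they therefore have the same law after right multiplication by $O$. It follows that $Q_h$ is obtained from
$$
\big(H\Phi(\gamma gg^\top)+\sigma\Xi,\ Y'\big),\qquad Y'=\sqrt\gamma\,Hg+\varsigma\Xi_2, \tag{12}
$$
by appending $k-q$ columns of $N(0,\sigma^2)$ noise to the first block and applying a Haar rotation to it. Here $\Xi$ is standard Gaussian of size $n\times q$. The same operation produces $Q_0$ from $(H+\sigma\Xi,\sqrt{t/m}\,\Xi_2)$. It suffices to compare these two reduced laws.

For unconditioned $G$, we have $P(\|G\|>\sqrt k+\sqrt m+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). By (10), $\sqrt k+\sqrt m\le\frac12(2\gamma)^{-1/2}$. Hence
$$
P(\gamma\|G\|^2>1/2)\le e^{-m/(16h)}\le16\Delta.
$$
At this cost in total variation, we take $g$ in (12) to be an unconditioned standard Gaussian $q\times m$ matrix.

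*Step 2: the second block.* The columns of $Y'$ are i.i.d. centered Gaussian vectors with covariance $(t/m)\{I+(h/t)(K-wI)\}$. The eigenvalues of $(h/t)(K-wI)$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The Kullback–Leibler divergence of the law of $Y'$ from that of $\sqrt{t/m}\,\Xi_2$ is therefore at most $\Delta^2/2$. By Pinsker's inequality, their TV distance is at most $\Delta/2$.

*Step 3: the mean of the first block.* By rotation invariance, $E\Phi(\gamma gg^\top)=(1+c_0)I$ for a scalar $c_0$. Put $T(g)=\Phi(\gamma gg^\top)-(1+c_0)I$. We have
$$
E\,\gamma gg^\top=hI,\qquad E\|\gamma gg^\top-hI\|_F^2=\gamma^2mq(q+1).
$$
Apply Taylor's formula at $h$, and the Lipschitz bound for $\Phi$, to the eigenvalues of $\gamma gg^\top$. This gives
$$
|c_0|\le\gamma^2mq,\qquad E\|T(g)\|_F^2\le2\gamma^2mq^2. \tag{13}
$$
Thus $\|c_0H/\sigma\|_F^2\le\rho\,h^2q^2/m\le\Delta$. The laws of $(1+c_0)H+\sigma\Xi$ and $H+\sigma\Xi$ therefore differ by at most $\sqrt\Delta$ in total variation.

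It remains to compare $(HT(g)/\sigma+\Xi,\ Y')$ with $(\Xi,Y')$.

*Step 4: two posterior draws.* Let $g,g'$ be conditionally independent draws from the law of $g$ given $Y'$. Since $S$ is diagonal, the pairs $(g_{ab},g'_{ab})$ are unconditionally independent standard bivariate Gaussians with correlations
$$
\vartheta_a=\frac{\gamma S_{aa}}{\varsigma^2+\gamma S_{aa}}.
$$
Put $\Theta=\mathrm{diag}(\vartheta_a)$ and $\vartheta=\max_a\vartheta_a$. Then $\vartheta\le\min(1,2h\kappa/t)$, so $\vartheta^2q\le4\Delta^2$. Define
$$
M=\frac{ST(g')+T(g')S}{2\sigma^2},\qquad F=\sigma^{-2}\langle HT(g),HT(g')\rangle=\langle M,T(g)\rangle .
$$
By (13),
$$
\gamma^2m\,E\|M\|_F^2\le2\rho^2. \tag{14}
$$

Each entry of $T(g)$ is even in $g$ and has mean zero, so its Hermite expansion starts in degree two. Conditioning on $g'$ replaces $g$ by $g'$ and multiplies each product Hermite polynomial of degree $j$ by a number in $[0,\vartheta^j]$. Hence
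$$
E\|E\{T(g)\mid g'\}\|_F^2\le\vartheta^4E\|T(g)\|_F^2.
$$
By Cauchy–Schwarz and (13),
$$
E\,|E(F\mid g')|\le2\rho\vartheta^2q\le8\Delta^3. \tag{15}
$$

*Step 5: a conditional exponential moment.* In an eigenbasis of $gg^\top$, the derivative of the matrix function $\Phi$ acts by entrywise multiplication by divided differences of $\Phi$ (Bhatia, 1997, Theorem V.3.3). Thus $\nabla_gF=2\gamma\widetilde Mg$, where $|\widetilde M_{ab}|\le|M_{ab}|$ in that basis. Since $gg^\top$ is diagonal in the same basis,
$$
\|\nabla_gF\|_F\le2\gamma\|Mg\|_F .
$$

The Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{F-EF}\le E\exp(\pi^2|\nabla F|^2/8)$ for an integrable $C^1$ function of a standard Gaussian vector. By an affine substitution, it holds for every Gaussian vector with covariance at most $I$.

Given $g'$, we have $g=\Theta g'+(I-\Theta^2)^{1/2}\xi$ with $\xi$ standard Gaussian. Therefore
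$$
E(e^F\mid g')\le\exp\big\{E(F\mid g')+\pi^2\gamma^2\|M\Theta g'\|_F^2\big\}\;E_\xi\exp\big\{\pi^2\gamma^2\|M(I-\Theta^2)^{1/2}\xi\|_F^2\big\}.
$$
Put
$$
W(g')=|E(F\mid g')|+\pi^2\gamma^2\|M\|_F^2\big(\vartheta^2\|g'\|_F^2+2m\big),\qquad\mathcal E=\{W\le\Delta/2\}.
$$
On $\mathcal E$ we have $\pi^2\gamma^2\|M\|^2\le1/4$. Since $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$, the expectation over $\xi$ is at most $\exp(2\pi^2\gamma^2m\|M\|_F^2)$. It follows that
$$
E(e^F\mid g')\le e^{\Delta/2}\qquad\text{for }g'\in\mathcal E. \tag{16}
$$
By (14), (15) and Cauchy–Schwarz,
$$
E\sqrt W\le(8\Delta^3)^{1/2}+\pi\sqrt2\,\rho\,(\vartheta^2q+2)^{1/2}\le C\Delta.
$$
Markov's inequality gives $P(\mathcal E^c)\le C\sqrt\Delta$.

*Step 6: the truncated second moment.* The likelihood ratio for the remaining comparison in Step 3 is
$$
\mathcal L=E\Big[\exp\Big\{\frac{\langle HT(g),\Xi\rangle}{\sigma}-\frac{\|HT(g)\|_F^2}{2\sigma^2}\Big\}\,\Big|\,Y',\Xi\Big].
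$$
Let $\mathcal L_{\mathcal E}$ be the same expression with $I(g\in\mathcal E)$ inserted. Then $E\mathcal L_{\mathcal E}=P(\mathcal E)$. Integrating over $\Xi$ and using (16),
$$
E\mathcal L_{\mathcal E}^2=E\{I(g\in\mathcal E)\,I(g'\in\mathcal E)\,e^F\}\le e^{\Delta/2}.
$$
Hence
$$
E|\mathcal L-1|\le P(\mathcal E^c)+\{e^{\Delta/2}-1+2P(\mathcal E^c)\}^{1/2}\le C\Delta^{1/4}.
$$
Adding the errors from Steps 1–3 proves the lemma. ∎

### S5. Lower Bounds in Theorems 3 and 4

We reduce the problem to the estimation of a single normal mean.

**Lemma 4.** *Fix $p$, $0<b_0<b$ and $0<\tau_0<\tau$. There are numbers $\nu_n\asymp r_n$ and Markov kernels $\mathsf K_n$ with the following property.*

*For every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and every $0\le h\le\delta k_*^{-3/2}$, some prior on $\mathcal P_{\rm G}$ satisfies:*

*(a) it is concentrated on laws with covariate density $p$ and slope exactly $b_0(1+h)$;*

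*(b) the resulting mixture law of the sample is within TV distance $\eta$ of the image of $N(\sqrt{b_0(1+h)},\nu_n^2)$ under $\mathsf K_n$.*

*If $d=\alpha=1$, then $\nu_n^2\sim9\pi^2\tau_0/\{n(\log n)^2\}$.*

*Proof.* For $j\ge1$, let $\psi_j(x)$ collect the coordinates $\sqrt{c_\omega}\,\boldsymbol\phi_\omega(x)$ with $2^{j-1}\le|\omega|_\infty<2^j$. Its dimension is $k_j\asymp2^{jd}$. Its squared norm $w_j$ does not depend on $x$. Lemma 1 and Parseval's identity on $[-1,1]^d$ give
$$
w_j\le Ck_j^{-s},\qquad E\,\psi_j(X)\psi_j(X)^\top\preceq Ck_j^{-1-s}I. \tag{17}
$$
Call band $j$ *low* if $k_j\le k_*$, and *high* otherwise. The response will be the orthogonal direct sum of one low part and of all the high bands.

*The low part.* Write the direct sum of $\psi_0$ and the low bands as $\sum_la_le_l(x)$. Each coordinate of a low band contributes one term, with $\|a_l\|=\sqrt{c_\omega}$ and $e_l$ a coordinate of $\boldsymbol\phi_\omega$. Zero terms are omitted. Put $N_n=\sum_l\|a_l\|$. Since $|\boldsymbol\phi_\omega|^2=2$, we have $\sum_l\|a_l\|e_l(x)^2\le N_n$ for all $x$.

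With $\theta=\sqrt{b_0(1+h)}$ and independent standard normal $\xi_{il}$, define
$$
Y_i^{\rm low}=\sum_la_l\Big\{\theta e_l(X_i)+\Big(\frac{\tau_0}{N_n\|a_l\|}\Big)^{1/2}\xi_{il}\Big\}.
$$
Its noise is Gaussian, independent of $X_i$, and has trace $\tau_0$.

Given the covariates, the variables in braces form a Gaussian shift experiment in $\theta$ with information at most $\nu_n^{-2}:=nN_n^2/\tau_0$. By sufficiency, they can be simulated from one $N(\theta,\nu_n^2)$ observation without knowledge of $\theta$.

Lemma 1 and (3) give $\nu_n\asymp r_n$. If $d=\alpha=1$, then $N_n\sim(\log k_*)/\pi=(\log n)/(3\pi)$, which gives the stated asymptotics.

*The high bands.* For a high band, put
$$
u_j=k_j/k_*,\qquad m_j=\lceil u_j^{1+s}\rceil,\qquad t_j=t_*u_j^{-s/4}.
$$
The $u_j$ exceed one and grow geometrically. We can therefore fix $t_*>0$, independently of $n$, such that $\tau_0+2b_0\sum_jt_j\le\tau$.

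We verify (10) for small $\delta$, dropping the index $j$. The first condition follows from $w\le Cu^{-s}$. The second follows from $hk\le\delta u\le\delta m$ and $h\le\delta$. For the third, use $n=k_*^{2+s}$ to obtain
$$
q^2\le k^{2-1/(1+s)}n^{1/(1+s)}=k_*^3u^{2-1/(1+s)}\le k_*^3u^{1+s}.
$$
Thus $h^2q^2\le\delta^2m$.

Draw $(G_j,O_j)$ as in S4, independently across bands and independently of the covariates. These draws define the prior. Given them, the $j$th component of $Y_i$ is
$$
\sqrt{b_0}\,\Big(O_j^\top R_j\psi_j(X_i)+\sigma_j\xi_{ij}^{(1)},\ \ \sqrt{\gamma_j}\,G_j^\top\psi_j(X_i)+\varsigma_j\xi_{ij}^{(2)}\Big),
$$
with fresh standard Gaussian vectors $\xi_{ij}^{(1)}$ and $\xi_{ij}^{(2)}$. Its noise has trace at most $2b_0t_j$.

By (5) and (11), the full mean function satisfies (2) with slope $b_0(1+h)$, for every draw and all $x,x'$. The full noise is Gaussian, independent of $X_i$, and has trace at most $\tau$. This proves (a).

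*Comparison with $h=0$.* Condition on the covariates, and apply Lemma 3 with $\Psi$ having rows $\psi_j(X_i)^\top$. The matrix $K-wI$ has zero diagonal. By (17),
$$
E\|K-wI\|_F^2\le n^2\|E\,\psi_j(X)\psi_j(X)^\top\|_F^2\le Cn^2k^{-1-2s}=Ck_*^3u^{-1-2s}.
$$

For independent positive semidefinite $k\times k$ matrices $V_i$ of norm at most $w$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$
E\Big\|\sum_iV_i\Big\|\le(e-1)\Big\|\sum_iEV_i\Big\|+w\log k.
$$
Taking $V_i=\psi_j(X_i)\psi_j(X_i)^\top$, we obtain $qE\kappa\le Cnk^{-s}(1+n^{-1}q\log k)$.

The last factor is bounded when $k\le n^{3/4}$. When $k>n^{3/4}$, we have $k_*\le n^{1/2}\le k^{2/3}$, and so $k\le u^3$. In both cases the factor is at most $Cu^{s/4}$. Therefore
$$
qE\kappa\le Ck_*^2u^{-3s/4}.
$$
Using also $q\ge k_*$, we bound the four terms of $\Delta$ in order:
$$
E\Delta\le C\big(\delta u^{-1}+\delta u^{-s/4}+\delta u^{-s/2}+\delta^2u^{-3s/2}\big)\le C\delta u^{-s/4}.
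$$

Given the covariates, the high bands are independent of one another and of the low part. By subadditivity of total variation and Jensen's inequality, replacing all high bands by their $h=0$ versions costs at most
$$
C\sum_j(E\Delta_j)^{1/4}\le C\delta^{1/4}\sum_ju_j^{-s/16}\le C\delta^{1/4}.
$$
This is at most $\eta$ for small $\delta$.

Finally, let $\mathsf K_n$ draw the covariates, simulate the low part from its normal input, and draw the high bands with $h=0$. This kernel does not depend on $h$, and (b) follows. ∎

*Completion of the proofs.* Let $\zeta>0$ and $I_n=[\sqrt{b_0},\sqrt{b_0}+\zeta\nu_n]$. For large $n$, each $\theta\in I_n$ corresponds to $h=\theta^2/b_0-1\le3\zeta\nu_n/\sqrt{b_0}$. Suppose that
$$
3\zeta\nu_n/\sqrt{b_0}\le\delta k_*^{-3/2}, \tag{18}
$$
so that Lemma 4 applies throughout $I_n$.

Given any estimator $\widehat\beta$, project it onto $\{\theta^2:\theta\in I_n\}$, and let $\widehat\theta$ be the square root of the result. For $\theta\in I_n$,
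$$
(\widehat\beta-\theta^2)^2\ge4b_0(\widehat\theta-\theta)^2,\qquad(\widehat\theta-\theta)^2\le\zeta^2\nu_n^2.
$$
The squared-cosine prior on $I_n$ has Fisher information $4\pi^2/(\zeta\nu_n)^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for estimating $\theta$ from $N(\theta,\nu_n^2)$ is at least $\{\nu_n^{-2}+4\pi^2/(\zeta\nu_n)^2\}^{-1}$. Lemma 4 now gives
$$
\sup_{P\in\mathcal P_{\rm G}}E_P(\widehat\beta-\beta_1)^2\ge4b_0\,\zeta^2\nu_n^2\Big(\frac1{\zeta^2+4\pi^2}-\eta\Big), \tag{19}
$$
where the supremum may be restricted to the fixed density $p$.

For Theorem 3, take $\eta=1/100$. By (3), condition (18) holds for a small fixed $\zeta\le1$. The right side of (19) is then at least $cr_n^2$.

For Theorem 4, we have $\nu_n=o(k_*^{-3/2})$, so (18) holds eventually for all fixed $\zeta$ and $\eta$. Multiply (19) by $n(\log n)^2$. Let $n\to\infty$, then $\eta\to0$, and then $\zeta\to\infty$. The lower bound becomes $36\pi^2b_0\tau_0$. Letting $b_0\uparrow b$ and $\tau_0\uparrow\tau$ completes the proof. ∎

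### S6. Lower Bound in Theorem 5

By Lemma 1, there is a Hilbert-valued map $\psi$ with $\psi(0)=0$ and $\|\psi(x)-\psi(x')\|^2=|x-x'|^\alpha$. For $\theta\in[1/3,2/3]$, let $X\sim p$, $U\sim\mathrm{Bernoulli}(\theta)$ and $\xi\sim N(0,1)$ be independent. Put
$$
Y=c_1\Big(U\psi(X),\ \{d+1-\theta(1-\theta)|X|^\alpha\}^{1/2}\xi\Big).
$$
Then (2) holds with $\beta_1=c_1^2\theta^2$ and $\operatorname{tr}\Sigma(x)=c_1^2(d+1)$. For a small fixed $c_1>0$, all these laws belong to $\mathcal P$.

Even if $U$ is revealed, the Kullback–Leibler divergence between one observation under $\theta$ and under $\theta'$ is at most $C(\theta-\theta')^2$. Le Cam's two-point bound with $|\theta-\theta'|=cn^{-1/2}$ shows that the minimax mean squared error is at least a constant multiple of $1/n$. ∎
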